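# The Capacitated Arc Routing Problem: A Short Proof of the Bound LB1

Claude

*Autonomous unpublished manuscript*

This note deals with the undirected Capacitated Arc Routing Problem (CARP) with nonnegative costs. Benavent, Campos, Corberán, and Mota introduced a matching bound, LB1, for the case where the number of required edges at the depot is less than twice the minimum number of vehicles. A short, self-contained proof of its validity is given, for any number of vehicles. The infinite cost between copies of the depot is temporarily replaced by a suitable finite one, after which an arbitrary splicing of walks and a single exchange rule suffice. The same argument shows that duplicating all the vertices does not change the bound.

## INTRODUCTION

In the CARP, vehicles of limited capacity leave a depot, service the edges of a network that have positive demand, and return, at least total cost. The problem is NP-hard [5], and lower bounds are needed to assess heuristic solutions. Early bounds are due to Golden and Wong [5], Assad et al. [2], and Pearn [6]. Benavent et al. [3] improved on all three with the bound LB1, which is computed from one perfect matching. Later accounts of the subject include Ahr [1] and Wøhlk [8].

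The validity of LB1 is Theorem 1 of [3]. Its proof extracts paths from a solution in a prescribed order, so that two copies of the depot are never matched to each other. Here we allow such pairs, at a finite price. The price is low enough for the solution to pay it, however the paths are extracted, and high enough to pay for removing the pair afterwards. The proof then needs only parity and the triangle inequality.

Section 1 fixes the notation. Section 2 reviews the existing arguments and identifies the ideas borrowed from them. Section 3 contains the proof, an example, and a consequence for node duplication. The other bounds of [3] are not treated.

## 1. DEFINITIONS AND NOTATION

The notation follows [3]. The graph $G=(V,E)$ is connected and undirected, vertex 1 is the depot, and $Q>0$ is the vehicle capacity. Each edge $e$ has a traversing cost $c_e\ge 0$ and a load $q_e$, with $0\le q_e\le Q$. Edges of positive load are *required* and also have a servicing cost. The sum of the servicing costs is $C_T$.

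A *route* is a walk from the depot to the depot in which some traversals of required edges are marked as serviced, with total load at most $Q$. A *feasible solution* is a set of routes servicing each required edge exactly once. Its cost is $C_T+D$, where $D$ is the total cost of the unserviced traversals. At least $K_0=\lceil \sum_e q_e/Q\rceil$ of its routes service some edge.

We write $d(i)$ for the number of required edges at vertex $i$, and call $i$ *odd* if $d(i)$ is odd. The set $V_R$ consists of the depot and the vertices with $d(i)>0$. The distance from $i$ to $j$ in $G$, under the traversing costs, is $s_{ij}$. The minimum cost of a perfect matching in a graph $H$ is $\mathrm{MP}(H)$. Finally,
$$J=2K_0-d(1).$$

## 2. EXISTING BOUNDS AND PROOFS

If $J\le 0$, the bound used in [3] is the classical one, obtained by matching the odd vertices as in the Chinese Postman Problem [4]. If $J>0$, the vehicles must also make unserviced trips from or to the depot. Golden and Wong [5] represented these trips by copies of the depot, and Assad et al. [2] used the fact that at most $d(i)$ of them end at vertex $i$. Bound LB1 combines the two ideas.

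The proof in [3] deletes paths one by one from the graph of unserviced traversals, maintaining a parity invariant between that graph and the unmatched vertices. One procedure extends depot trips until no further extension is possible. A second procedure, with two cases, trades cycles for matching edges. A last stage matches the remaining vertices.

Another approach is the node duplication of Saruwatari et al. [7], in which every end of a required edge becomes a vertex. A solution then yields a matching quite directly, but in a larger graph. To obtain LB1 in this way, one must still prove that passing to the smaller graph does not raise the optimum. The equality of the two bounds is stated without proof in [3]. Our description of [7] relies on [3], and the comparison of proofs is with what is printed there; the full texts of [1, 7, 8] were not available to us.

Three ingredients below are borrowed. Working with the ends of required edges is the idea of node duplication [7]. Splicing walks at common vertices is standard for postman problems [4]. The count of depot trips, and the estimate in (2), occur in the proof of [3], the latter in the second case of its second procedure. What is added is the finite price, which makes the splicing independent of the exchange. The invariant, the order of extraction, and the cases then become unnecessary.

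## 3. MATCHING-BASED BOUNDS

### 3.1. Bound LB1

Suppose that $J>0$. Label the vertices of $V_R$ as $1,2,\dots,|V_R|$, so that $s_{12}\le s_{13}\le\cdots$, and let $r$ be the least index with $d(2)+\cdots+d(r)\ge J$. This index exists because $K_0$ is at most the number of required edges. The complete graph $G^a$ of [3] has vertex set $A\cup B\cup S'$, where

- $A$ consists of $J$ copies of the depot;
- $B$ consists of $d(i)$ copies of each $i=2,\dots,r$, so that $|B|\ge J$;
- $S'$ consists of one copy of each odd vertex $i>r$.

An edge with both endpoints in $A$ has infinite cost and will be called *forbidden*. Any other edge $xy$ costs $s_{xy}$, the distance between the vertices that $x$ and $y$ represent.

**Theorem 1** (Benavent et al. [3]). If $J>0$, every feasible solution, with any number of vehicles, costs at least $\mathrm{LB1}=C_T+\mathrm{MP}(G^a)$.

*Proof.* Let $\lambda=s_{1r}$, so that
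$$s_{1i}\le\lambda\quad(2\le i\le r),\qquad s_{1i}\ge\lambda\quad(i>r).\tag{1}$$
Define *modified costs* on $G^a$ by charging $2\lambda$ for each forbidden edge and leaving the other costs unchanged. Take a feasible solution of cost $C_T+D$. We may drop the routes that service nothing, leaving $K\ge K_0$ routes.

**(a) There is a perfect matching of modified cost at most $D$.**

Give each required edge two *ends*, lying at its endpoints, and each route two ends, its start and its finish, lying at the depot. Erasing the serviced traversals breaks the routes into walks, possibly without edges. These walks have total cost at most $D$ and join all the ends in pairs.

The $2K$ route ends are joined to $2K$ distinct edge ends, of which at most $d(1)$ lie at the depot. We can therefore identify $A$ with $J$ route ends that are joined to ends away from the depot. Identify $B$ with all the ends at $2,\dots,r$, and $S'$ with one end at each odd vertex $i>r$.

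An even number of ends is left at each vertex: none at $2,\dots,r$; $2\lfloor d(i)/2\rfloor$ at $i>r$; and $d(1)+2K-J=2(d(1)+K-K_0)$ at the depot. Pair these ends arbitrarily at each vertex, and splice the walks at each pair. Discarding the chains that close up on themselves, we obtain walks that join the vertices of $G^a$ in pairs. These pairs form a perfect matching $M$.

Each walk costs at least the modified cost of its edge in $M$. For an edge that is not forbidden, this is the definition of distance. A walk joining two vertices of $A$ has its first splice away from the depot, by the choice of $A$, and hence at some $i>r$. It goes from the depot to $i$ and back, so by (1) it costs at least $2s_{1i}\ge2\lambda$.

**(b) Forbidden edges can be removed without raising the modified cost.**

Suppose that $M$ contains a forbidden edge $aa'$. Then fewer than $J\le|B|$ vertices of $B$ are matched into $A$, so $M$ has an edge $by$ with $b\in B$ and $y\notin A$. Replace $aa'$ and $by$ by $ab$ and $a'y$. This removes one forbidden edge and creates none, and by (1),
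$$s_{1b}+s_{1y}\;\le\;2s_{1b}+s_{by}\;\le\;2\lambda+s_{by}.\tag{2}$$
Repeating the exchange gives a perfect matching with no forbidden edge and cost at most $D$. Hence $\mathrm{MP}(G^a)\le D$. ■

When $J\le0$, the splicing alone gives the classical bound of Section 2: keep one end at each odd vertex and splice all the others.

**Example.** Let the required edges form a triangle on $2,3,4$, each with load 1 and with traversing and servicing cost 2. Join the depot to $2,3,4$ by nonrequired edges of costs $1,2,3$, respectively, and let $Q=2$. Then $J=4$, $r=3$, and $\lambda=2$. The set $B$ has two copies of vertex 2 and two of vertex 3, and $S'$ is empty.

Consider the routes 1–4–2–3–1 and 1–4–3–1, each servicing the triangle edges it traverses, so that $D=10$. Part (a) splices the two trips to vertex 4 into the walk 1–4–1. This walk costs 6 and gives a forbidden edge, charged 4. The two copies of 3 are matched into $A$ and the two copies of 2 are matched together, for a modified cost of 8. Part (b) exchanges the forbidden edge and the edge between the copies of 2 for two edges of cost 1. The resulting matching costs $6=\mathrm{MP}(G^a)$, and the routes 1–2–4–3–1 and 1–2–3–1 attain this value of $D$.

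### 3.2. The Node Duplication Graph

Let $G^d$ be the complete graph on $A$ together with $d(i)$ copies of every $i\in V_R-\{1\}$, with costs defined as in $G^a$. This is the graph from which the construction of bound LB3 starts in [3]. The following equality, stated there without proof, comes from the same argument.

**Corollary 2.** If $J>0$, then $\mathrm{MP}(G^d)=\mathrm{MP}(G^a)$.

*Proof.* The graph $G^d$ arises from $G^a$ by adding an even number of copies of each vertex $i>r$. These can be paired at zero cost, so $\mathrm{MP}(G^d)\le\mathrm{MP}(G^a)$.

Conversely, replace the edges of a finite-cost perfect matching of $G^d$ by shortest paths. Each vertex of $A$ is then joined to a copy of a vertex other than the depot. Splicing at the added copies as in (a), and then applying (b), gives a perfect matching of $G^a$ of no greater cost. ■

## REFERENCES

[1] D. Ahr, Contributions to multiple postmen problems. PhD Dissertation, Universität Heidelberg (2004).

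[2] A. Assad, W. Pearn, and B. Golden, The capacitated Chinese postman problem: Lower bounds and solvable cases. *Am. J. Math. Management Sci.* **7** (1987) 63–88.

[3] E. Benavent, V. Campos, A. Corberán, and E. Mota, The capacitated arc routing problem: Lower bounds. *Networks* **22** (1992) 669–690.

[4] J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman. *Math. Programming* **5** (1973) 88–124.

[5] B. Golden and R. Wong, Capacitated arc routing problems. *Networks* **11** (1981) 305–315.

[6] W. L. Pearn, New lower bounds for the capacitated arc routing problem. *Networks* **18** (1988) 181–191.

[7] Y. Saruwatari, R. Hirabayashi, and N. Nishida, Node duplication lower bounds for the capacitated arc routing problem. *J. Operations Res. Soc. Japan* **35** (1992) 119–133. A 1990 conference version is the one discussed in [3].

[8] S. Wøhlk, A decade of capacitated arc routing. *The Vehicle Routing Problem: Latest Advances and New Challenges*, Springer, New York (2008).
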